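# A Sharp Width Threshold for Shuffle-Dyck Language Generation by Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the width needed to generate the $\texttt{Shuffle-Dyck}_k$ process of Hayakawa and Sato with small average error per token at every sequence length. We take equiprobable bracket types, fix the opening parameter $q$, and let $k\to\infty$. The width then has a sharp threshold at $\min(2q,1)\,k$. If width$/k$ stays below this constant by a fixed amount, every model with an affine softmax head incurs a constant error, in both total variation and cross-entropy. If it exceeds the constant by a fixed amount, a real-valued causal Transformer without positional encoding attains any fixed error, with depth independent of $k$ and one set of weights for all lengths. For $q<1/2$, the optimal excess cross-entropy at width $(2q-\Delta)k$ is linear in $\Delta$ up to a logarithmic factor. The lower bound rests on an error-tolerant, asymptotic form of the upper bound theorem for polytopes.

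## 1 Introduction

Bracket languages are a standard test of how Transformers represent hierarchy. In $\texttt{Shuffle-Dyck}_k$, each of $k$ bracket types must be balanced on its own, so a model has to follow $k$ hierarchies at once. Hayakawa and Sato (2024) found that generating this language takes far more width than recognizing it. They gave a recognizer of width $O(\log k)$ and a generator of width $O(k)$, and they ruled out generators of width $o(k/\log k)$.

Their lower bound concerns a demanding criterion: arbitrarily small error on every prefix. Language models are trained and evaluated by their average loss on sampled text. Under that criterion a model may ignore rare prefixes, and on each remaining prefix it may misjudge a small fraction of the vocabulary. This leads to the following question:

> How wide must a Transformer be to generate $\texttt{Shuffle-Dyck}_k$ accurately on the prefixes that the process actually produces?

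We answer it, including the leading constant, when the bracket types are equiprobable. Write $\delta^*=\min(2q,1)$, where $q$ is the weight that the process gives to open brackets. Table 1 compares the results.

| Result | Criterion | Insufficient width | Sufficient width |
|---|---|---|---|
| Hayakawa and Sato (2024) | every prefix, arbitrarily small error | $o(k/\log k)$ | $O(k)$ |
| Proposition 1 | every prefix, arbitrarily small error | $k-1$ | $(1+\gamma)k$ |
| Theorems 1 and 2 | average per token, small constant error | $(\delta^*-\gamma)k$ | $(\delta^*+\gamma)k$ |

*Table 1: Width for $\texttt{Shuffle-Dyck}_k$ generation. In the last two rows, types are equiprobable, $\gamma>0$ is any small constant, and $k$ is large.*

The paper makes three contributions.

1. We prove that width $(\delta^*-\gamma)k$ forces a constant average error at some length proportional to $k$. The bound holds for any backbone followed by an affine softmax head, regardless of depth or precision.
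2. We match this bound with a constant-depth Transformer in the architecture of Hayakawa and Sato. It uses only uniform attention and works at all lengths.
3. For $q<1/2$, we determine the optimal excess cross-entropy just below the threshold, up to a logarithmic factor.

## 2 Related Work

Bhattamishra et al. (2020) recognized $\texttt{Shuffle-Dyck}_k$ by counting with uniform attention. Yao et al. (2021), Chiang and Cholak (2022), and Hayakawa and Sato (2024) used layer normalization to extract exact information from averages. Our construction uses both ideas, and it clears its workspace by uncomputation (Bennett, 1973).

The obstruction we study is the softmax bottleneck of Yang et al. (2018). Rauh et al. (2011) related the supports attainable by an exponential family to cyclic polytopes and the upper bound theorem. The closest recent result is due to Zucchet et al. (2026). They use neighborliness to show that $2s$ is the threshold dimension for representing all supports of size $s$ exactly in a large vocabulary. Grivas et al. (2024) and Wang et al. (2026) give related results for multi-label classification and retrieval. These thresholds concern exact representation of every support. They do not give a lower bound for constant average error, and the dimension $2s$ turns out to be larger than necessary in our setting.

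Our key constant is $2p/(1+p)$, where $p$ is the density of a random support. For exact faces of a polytope, this constant can be derived from the upper bound theorem (McMullen, 1970) and the evenness condition (Gale, 1963). We show that it remains the threshold when a small constant approximation error is allowed. The proof adapts the counting of linear-programming optima and the Dehn–Sommerville reflection that underlie the classical theorem; see also Clarkson (1993) and Welzl (2001).

## 3 Preliminaries

### 3.1 Shuffle-Dyck languages

The alphabet consists of `<bos>`, `<eos>`, and the brackets $\langle_t,\rangle_t$ for $t\in[k]$. A *valid prefix* $w=w_{0:n}$ is `<bos>` followed by $n$ brackets, such that no type is ever closed more often than it has been opened. The depth of a type is its number of unclosed brackets. Let $S(w)\subseteq[k]$ be the set of types with positive depth.

**Definition 1 (Generation process).** Fix $q,r\in(0,1)$, and put $R(S)=qk+(1-q)|S|$. The next-token distribution $P_*(\cdot\mid w)$ depends on $S=S(w)$ as follows.

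- If $S\ne\emptyset$, each open bracket has probability $q/R(S)$, and each $\rangle_t$ with $t\in S$ has probability $(1-q)/R(S)$.
- If $S=\emptyset$, each open bracket has probability $r/k$, and `<eos>` has probability $1-r$.

This is the process of Hayakawa and Sato with $\boldsymbol\pi=\overline{\boldsymbol\pi}=\mathbf 1/k$, the choice made in their experiments.

### 3.2 Transformer architecture

We use their architecture, with real arithmetic and no positional encoding. A block of width $d$ has one causal softmax attention head followed by a feed-forward network (FFN). Both have residual connections, and all weight matrices in a block are $d\times d$. RMS normalization follows the first linear map of the FFN. With zero normalization bias and constant gain, the FFN takes the form

$$\mathbf h\mapsto \mathbf h+W_2\left[\frac{W_1\mathbf h}{\|W_1\mathbf h\|_2}\right]_+ .\tag{1}$$

Our lower bounds hold for a larger class of models.

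**Definition 2 (Softmax model).** A softmax model of width $d$ is a map $M(\cdot\mid w)=\operatorname{softmax}(W\mathbf h(w)+\boldsymbol\beta)$. Here $W$ and $\boldsymbol\beta$ are fixed, and $\mathbf h$ is an arbitrary function from prefixes to $\mathbb R^d$.

### 3.3 Language generation

To obtain prefixes of every length, we sample from $P_*$ and redraw whenever `<eos>` occurs. We call the resulting sequence the *stream*. Section 5 treats the alternative of stopping at `<eos>`.

**Definition 3 (Average error).** With expectations taken over the stream,

$$\mathrm{KL}_N(M)=\frac1N\sum_{n=0}^{N-1}\mathbb E\,\mathrm{KL}\big(P_*(\cdot\mid w_{0:n})\,\|\,M(\cdot\mid w_{0:n})\big).$$

We define $\mathrm{TV}_N(M)$ in the same way from the total variation distance.

Thus $\mathrm{KL}_N$ is the excess cross-entropy per token. Logarithms are natural.

Following Hayakawa and Sato, we say that a backbone *realizes* the process if, for each $\epsilon>0$, some affine head has total variation error below $\epsilon$ on every valid prefix.

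## 4 Theoretical Results

Throughout, $q$ and $r$ are fixed and $\delta^*=\min(2q,1)$.

**Theorem 1 (Lower bound).** *For every $\delta\in(0,\delta^*)$ there are $\epsilon>0$ and an integer $C$ such that the following holds for all large $k$. Every softmax model $M$ of width at most $\delta k$ satisfies*

$$\mathrm{TV}_N(M)\ge\epsilon\quad\text{and}\quad\mathrm{KL}_N(M)\ge\epsilon$$

*at $N=Ck$. If $q<1/2$, both bounds hold at every $N\ge Ck$.*

*Proof sketch.* In continuous time, the $k$ depths are independent queues. The set $S$ therefore has independent coordinates, with density $p$ tending to $\min(q/(1-q),1)$. At this density $2p/(1+p)=\delta^*$, and Theorem 4 below applies. See Appendix B.

**Theorem 2 (Matching Transformer).** *Let $\gamma,\epsilon\in(0,1)$. For all large $k$, there is a causal Transformer $M$ without positional encoding, of width at most $(\delta^*+\gamma)k$, such that*

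$$\mathrm{TV}_N(M)\le\epsilon\quad\text{and}\quad\mathrm{KL}_N(M)\le\epsilon\qquad\text{for every }N\ge1 .$$

*It has $O\big(\gamma^{-2}\log\frac{4}{\epsilon q^2}\big)$ layers, and all its attention is uniform.*

*Proof sketch.* Split the types into groups of constant size $m$. For each group, the network builds a polynomial that vanishes on the open types and is positive on the others. The head masks closing brackets by evaluating this polynomial. Its degree is at most twice the number of adjacent pairs needed to cover the open types. For $q<1/2$, that number rarely exceeds $qm$ by much. See Appendix C.

**Theorem 3 (Loss below the threshold).** *Let $q<1/2$. There is $c_q>0$ such that, for each $\Delta\in(0,q]$ and all large $k$,*

$$\frac{c_q\,\Delta}{\log(e/\Delta)}\;\le\;\inf_M\,\sup_{N\ge1}\,\mathrm{KL}_N(M)\;\le\;\frac{2\Delta}{q^2},$$

*where $M$ ranges over softmax models of width at most $(2q-\Delta)k$. The upper bound is achieved by a Transformer whose depth is independent of $k$.*

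The two inequalities are proved in Appendices B and C.

Both lower bounds come from the next theorem, which does not involve brackets. Let $\psi(p)=2p/(1+p)$.

**Theorem 4 (Robust upper bound theorem).** *Let $I=[p_0,p_1]\subset(0,1)$ and $\Delta\in(0,1)$. There are constants $c=c(I)>0$ and $\eta=\eta(I,\Delta)>0$ with the following property. Let $p\in I$, and let $V\subseteq\mathbb R^k$ be a linear subspace with $\mathbf 1\in V$ and*

$$\dim V\le(\psi(p)-\Delta)k .$$

*Let $S$ contain each $t\in[k]$ independently with probability $p$. With probability at least $1-6e^{-c\Delta^2k}$, every $u\in V$ satisfies*

$$\sum_t\big(e^{u_t}-\mathbf 1_S(t)(1+u_t)\big)\ge\frac{c\,\Delta\,k}{\log(e/\Delta)},\tag{2}$$

$$\sum_t\big|e^{u_t}-\mathbf 1_S(t)\big|\ge\eta k.\tag{3}$$

*Proof sketch.* We seek a bounded vector $\lambda\perp V$ that moves $\Omega(k)$ mass from $S$ to its complement. We obtain it as the optimum of a linear program over a box. If that optimum touched few sides of the box, it would have about $k-\dim V$ zero coordinates. A reflection argument shows that at most about half of the other coordinates are negative. A change of measure shows that negative and zero coordinates occur in a ratio of at least about $p:(1-p)$. Together these facts force $\dim V\ge(\psi(p)-o(1))k$. See Appendix A.

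Finally, we settle the leading constant under the original criterion.

**Proposition 1 (Realization on every prefix).** *A backbone that realizes the process has width at least $k$. For every $\gamma\in(0,1)$ and all large $k$, a causal Transformer without positional encoding realizes it at all lengths, with $O(1/\gamma)$ layers and width at most $(1+\gamma)k$.*

The lower bound here is a standard dimension argument. Appendix D proves both parts.

## 5 Discussion

**The size of the threshold.** Hayakawa and Sato use $q=0.3$ in their experiments. In the long run, about $3k/7$ types are then open. Counting the cells of a hyperplane arrangement gives a lower bound of about $0.43k$. Representing all supports of this size by a neighborly polytope takes about $0.86k$ dimensions. The asymptotic threshold is $0.6k$, so neither argument is tight.

**Stopping at `<eos>`.** Suppose that sampling stops at `<eos>` and later positions are charged no error. A prefix then has $r^j$ times its stream probability, where $j$ counts its earlier visits to $S=\emptyset$. All our upper bounds therefore persist.

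The lower bounds at $N=Ck$ persist up to a constant factor. At total depth $x$, a closing step has probability at most $x/(qk)$. A first return to $S=\emptyset$ either occurs at step 2 or ends with two closing steps from total depth 2. So a return within $Ck$ steps has probability $O(1/k)$. Appendix B shows that in expectation half of the positions have large error, and discarding these returns changes that fraction by only $O(1/k)$.

## 6 Conclusion

For equiprobable bracket types, generating $\texttt{Shuffle-Dyck}_k$ with small average error at all lengths has a sharp width threshold at $\min(2q,1)k$. The output layer alone imposes this threshold, and a constant-depth Transformer without positional encoding reaches it.

### Limitations

The threshold is asymptotic in $k$ with $q$ fixed. We do not determine it for unequal type probabilities, and Theorem 3 leaves a logarithmic gap. The constructions use real arithmetic and large weights, and their depth grows as the width approaches the threshold. We make no claim about training.

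## A Proof of Theorem 4

Put $d=\dim V$, $\Lambda=V^\perp$, and

$$\alpha=\frac{1-p_1}{4},\qquad \zeta=\frac{c_0\Delta}{\log(e/\Delta)} .$$

Choose $c_0=c_0(I)\in(0,1/4]$ so small that, for all $\Delta\in(0,1)$,

$$\zeta\log(2e/\zeta)\le(\Delta/8)\log(1/p_1).\tag{4}$$

This is possible because the left side is at most $c_0(2+\log(2/c_0))\Delta$. Note that $c_0\Delta^2\le\zeta\le\Delta/4$. We also use the bound $\sum_{j\le xk}\binom kj\le(e/x)^{xk}$ for $0<x\le1$.

### A.1 A dual certificate

**Lemma 1.** *Under the hypotheses of Theorem 4, there is $c_1=c_1(I)>0$ such that, with probability at least $1-3e^{-c_1\Delta^2k}$, some $\lambda\in\Lambda\cap[-1,1]^k$ satisfies*

$$\lambda_t\ge0\ \ (t\notin S),\qquad\|\lambda\|_1\ge\zeta k,\qquad\sum_{t\notin S}\lambda_t\ge\alpha\|\lambda\|_1 .$$

*Proof.* **Step 1: general position.** Call $B\subseteq[k]$ *independent* if the coordinate functionals indexed by $B$ are linearly independent on $\Lambda$. Call it a *basis* if also $|B|=k-d$. For $\lambda\in\mathbb R^k$, let

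$$B(\lambda)=\{t:\lambda_t\in\{-1,0,1\}\}.$$

Choose $b\in(0,1)^k$ so that $B(\lambda)$ is independent for every $\lambda\in\Lambda+b$. Arbitrarily small such $b$ exist. Indeed, for each dependent set $B$, fix a nonzero $v\in V$ supported on $B$. If $B(\lambda)=B$, then $\langle v,b\rangle=\langle v,\lambda\rangle$ lies in a finite set. So $b$ only has to avoid finitely many hyperplanes.

Next choose a linear functional $\varphi$ on $\mathbb R^k$. For each basis $B$, there are unique coefficients $\mu_t$ with

$$\varphi(\lambda')-\varphi(\lambda)=\sum_{t\in B}\mu_t(\lambda'_t-\lambda_t)\qquad(\lambda,\lambda'\in\Lambda+b).\tag{5}$$

We take $\varphi$ generic, so that all these coefficients are nonzero for all bases.

For $\lambda\in(\Lambda+b)\cap[-1,1]^k$, define

$$Z=\{t:\lambda_t=0\},\qquad Y^\pm=\{t:\lambda_t=\pm1\},\qquad F^\pm=\{t:0<\pm\lambda_t<1\}.$$

Call $\lambda$ *admissible* if $B(\lambda)$ is a basis whose coefficients satisfy $\mu_t>0$ on $Y^+$ and $\mu_t<0$ on $Z\cup Y^-$. There are finitely many admissible points, and each has $|F^+|+|F^-|=d$. Write

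$$y=|Y^+|+|Y^-|,\qquad\nu=|F^-|+|Y^-| .$$

**Step 2: a partition of the sets $S$.** Consider the program

$$\text{maximize }\varphi(\lambda)\quad\text{over }\lambda\in(\Lambda+b)\cap[-1,1]^k\text{ with }\lambda_t\ge0\text{ for }t\notin S .$$

Its feasible region is a polytope containing $b$. For admissible $\lambda$, define the event

$$\mathcal E_\lambda=\{Z\cap S=\emptyset,\ \ F^-\cup Y^-\subseteq S\}.$$

On $\mathcal E_\lambda$ the point $\lambda$ is feasible, and (5) shows that it is the unique optimum.

Conversely, take an optimal vertex $\lambda$ for a given $S$. The coordinates with a tight constraint contain a basis and lie in the independent set $B(\lambda)$. They are therefore exactly $B(\lambda)$, which gives $Z\cap S=\emptyset$. Any one coordinate in $B(\lambda)$ can be moved slightly in its feasible direction while the others in $B(\lambda)$ stay fixed. Optimality thus forces the required signs of $\mu$. So $\lambda$ is admissible and $\mathcal E_\lambda$ holds.

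The events $\mathcal E_\lambda$ therefore partition the subsets of $[k]$. Computing their probabilities at density $\theta$ gives

$$\sum_{\lambda\text{ admissible}}(1-\theta)^{|Z|}\theta^{\nu}=1\qquad\text{for every }\theta\in(0,1).\tag{6}$$

**Step 3: reflection.** Fix $Y^+$ and $Y^-$, and consider a second program:

$$\text{minimize }\varphi(\lambda')\quad\text{over }\lambda'\in\Lambda+b\text{ with }\lambda'=\pm1\text{ on }Y^\pm\text{ and }\lambda'_t\le0\text{ for }t\notin S\cup Y^+\cup Y^- .$$

Let $\lambda$ be admissible with these sets $Y^\pm$. On the event $\{Z\cap S=\emptyset,\ F^+\subseteq S\}$, the point $\lambda$ is feasible. By (5), every feasible $\lambda'$ then has

$$\varphi(\lambda')-\varphi(\lambda)=\sum_{t\in Z}\mu_t\lambda'_t\ge0,$$

with equality only at $\lambda'=\lambda$. These events are thus disjoint for distinct $\lambda$, and

$$\sum_{\lambda\text{ admissible with the given }Y^\pm}(1-p)^{|Z|}p^{|F^+|}\le1.\tag{7}$$

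**Step 4: the optimum touches many sides of the box.** We sum $\Pr(\mathcal E_\lambda)=(1-p)^{|Z|}p^\nu$ over the admissible points with $y\le\zeta k$, in two cases.

*(i) Points with $\nu\ge d/2+\Delta k/4$.* Here $|F^+|\le d-\nu+\zeta k$, so $\nu-|F^+|\ge\Delta k/4$. There are at most $(2e/\zeta)^{\zeta k}$ choices of $(Y^+,Y^-)$. By (7) and (4), these points contribute at most

$$(2e/\zeta)^{\zeta k}\,p^{\Delta k/4}\le p_1^{\Delta k/8}.$$

*(ii) Points with $\nu<d/2+\Delta k/4$.* The bound on $d$ gives

$$\nu\le\Big(\frac p{1+p}-\frac\Delta4\Big)k,\qquad|Z|=k-d-y\ge\frac{1-p}{1+p}\,k .$$

Let $\kappa=p_0(1-p_1)/2$, $s=\kappa\Delta/8$, and $\theta=p-s$. Then $\theta(1-\theta)\ge\kappa$. The Bernoulli divergence therefore satisfies $\mathrm{kl}(p\|\theta)\le s^2/\kappa$, and also $\log(p/\theta)\ge s$. Hence

$$\frac1k\log\frac{(1-p)^{|Z|}p^\nu}{(1-\theta)^{|Z|}\theta^\nu}\le\frac{\mathrm{kl}(p\|\theta)}{1+p}-\frac\Delta4\log\frac p\theta\le\frac{s^2}\kappa-\frac{\Delta s}4=-\frac{\kappa\Delta^2}{64}.$$

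By (6), these points contribute at most $e^{-\kappa\Delta^2k/64}$.

**Step 5: mass outside $S$.** Fix an admissible $\lambda$ with $y>\zeta k$, and let $\lambda^+$ be its positive part. Since $\mathbf 1\in V$, we have $\sum_t\lambda_t=\sum_tb_t>0$. Thus $\|\lambda^+\|_1\ge\|\lambda\|_1/2\ge\zeta k/2$.

The event $\mathcal E_\lambda$ places no condition on the coordinates where $\lambda_t>0$. Conditionally on it, $\sum_{t\notin S}\lambda_t$ is a sum of independent $[0,1]$-valued variables with mean $(1-p)\|\lambda^+\|_1$. By the Chernoff bound,

$$\sum_{t\notin S}\lambda_t\ge\tfrac{1-p}2\|\lambda^+\|_1\tag{8}$$

except with conditional probability at most $e^{-(1-p_1)\zeta k/16}$.

The three failure probabilities sum to at most $3e^{-c_1\Delta^2k}$, for some $c_1=c_1(I)>0$ that does not depend on $b$. For all other $S$, the optimum satisfies (8) and $\|\lambda\|_1\ge\zeta k$.

Finally, let $b\to0$. There are only finitely many families of subsets of $[k]$, so the family of successful $S$ is constant along a subsequence. For each $S$ in this family, compactness gives a limit $\lambda\in\Lambda$ that satisfies the same inequalities. Now $\sum_t\lambda_t=0$, so $\|\lambda^+\|_1=\|\lambda\|_1/2$, and (8) gives the last claim. ∎

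### A.2 Main proof

**Inequality (2).** Take $\lambda$ from Lemma 1, and set $x=\mathbf 1_S+\frac\alpha2\lambda\ge0$. We have $\langle\lambda,u\rangle=0$ and $e^{u_t}-x_tu_t\ge x_t-x_t\log x_t$. The left side of (2) therefore equals

$$\sum_t(e^{u_t}-x_tu_t)-|S|\;\ge\;\sum_t\big(x_t-x_t\log x_t-\mathbf 1_S(t)\big).$$

For $t\notin S$ we have $x_t\le1$, so the summand is at least $x_t=\frac\alpha2\lambda_t$. For $t\in S$, the bound $\log x_t\le x_t-1$ shows that it is at least $-(x_t-1)^2\ge-\frac{\alpha^2}4|\lambda_t|$. The sum is thus at least

$$\Big(\frac{\alpha^2}2-\frac{\alpha^2}4\Big)\|\lambda\|_1\ge\frac{\alpha^2\zeta k}4 .$$

**Inequality (3).** Choose $\beta\in(0,\Delta/2]$ with $\beta\log(e/\beta)\le c_1\Delta^2/8$. For each $E\subseteq[k]$ with $|E|\le\beta k$, let $V_E=V+\operatorname{span}\{\mathbf e_t:t\in E\}$. Apply Lemma 1 to $V_E$ with gap $\Delta/2$. By a union bound, certificates exist for all these spaces except with probability $3e^{-c_1\Delta^2k/8}$.

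Suppose that they exist and that some $u\in V$ violates (3) with $\eta=\alpha\beta/4$. Let

$$E=\{t\in S:|u_t|>\alpha/2\}\cup\{t\notin S:u_t>-1\}.$$

Each element of $E$ contributes at least $\alpha/4$ to the sum in (3), so $|E|\le\beta k$. By changing $u$ on $E$, we obtain $u'\in V_E$ with $|u'_t|\le\alpha/2$ on $S$ and $u'_t\le-1$ outside $S$. The certificate $\lambda$ for $V_E$ then gives

$$0=\langle\lambda,u'\rangle\le\frac\alpha2\|\lambda\|_1-\sum_{t\notin S}\lambda_t\le-\frac\alpha2\|\lambda\|_1<0,$$

a contradiction. Theorem 4 follows with $c=\min(c_1/8,\ c_0\alpha^2/4)$. ∎

## B Proof of Theorem 1 and the Lower Bound in Theorem 3

### B.1 Independent queues

Run $k$ independent continuous-time chains on $\{0,1,2,\dots\}$, all started at $0$. Each moves up at rate $q$ and, when positive, down at rate $1-q$. Let $\widetilde S(\tau)$ be the set of chains that are positive at time $\tau$. The total jump rate is $R(\widetilde S(\tau))\in[qk,k]$, and the sequence of jumps has exactly the law of the stream.

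The set $\widetilde S(\tau)$ contains each type independently, with a probability $p(\tau)$ that does not depend on $k$. We use three standard facts about this M/M/1 queue.

- As $\tau\to\infty$, $p(\tau)\to\min(q/(1-q),1)$.
- If $q<1/2$, then $p(\tau)\le q/(1-q)$, by coupling with the stationary queue.
- For all $q$, $p(\tau)\le1-e^{-q\tau}$, since a positive queue needs an arrival.

**Lemma 2.** *Let $S_n=S(w_{0:n})$ in the stream. For every $\chi:2^{[k]}\to[0,1]$, $N\ge1$, and $K>0$,*

$$\frac1N\sum_{n<N}\mathbb E\,\chi(S_n)\le\frac kN\int_0^{KN/(qk)}\mathbb E\,\chi(\widetilde S(\tau))\,d\tau+\frac{e^{-K}}q .$$

*Proof.* The $n$-th holding time is $\xi_n/R(S_n)$, where the $\xi_n$ are independent unit exponentials, independent of the jumps. Let $T_N$ be the time of the $N$-th jump. Since $R\le k$,

$$\sum_{n<N}\mathbb E\,\chi(S_n)\le k\,\mathbb E\int_0^{T_N}\chi(\widetilde S(\tau))\,d\tau .$$

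Since $R\ge qk$, the expected part of this integral beyond time $KN/(qk)$ is at most

$$\sum_{n<N}\frac{\mathbb E[\xi_n-K]_+}{qk}=\frac{Ne^{-K}}{qk}.\qquad∎$$

### B.2 Main proof

Let $M$ have width at most $\delta k$, and put $\Delta=\delta^*-\delta$. Restrict the columns of $W$ and the bias $\boldsymbol\beta$ to the $k$ closing brackets. Let $V$ be the span of these vectors and $\mathbf 1$, so that $\dim V\le\delta k+2$.

We have $\psi(p(\tau))\to\delta^*$. Choose $\tau_1\ge1$ so that $p(\tau)\ge q/2$ and $\psi(p(\tau))\ge\delta^*-\Delta/4$ for all $\tau\ge\tau_1$. For these $\tau$ and for $k\ge8/\Delta$,

$$\dim V\le\big(\psi(p(\tau))-\Delta/2\big)k .$$

Set $K=\log(8/q)$ and $C=\lceil8\tau_1\rceil$.

- If $q<1/2$, let $N\ge Ck$ and $I=[q/2,\ q/(1-q)]$.
- If $q\ge1/2$, let $N=Ck$ and $I=[q/2,\ 1-e^{-KC}]$.

In both cases $p(\tau)\in I$ for $\tau_1\le\tau\le KN/(qk)$. Take $c$ and $\eta$ from Theorem 4 for the interval $I$ and the gap $\Delta/2$.

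Call $S$ *exceptional* if it is empty, or if some $u\in V$ violates (2) or (3) with that gap. For the times above, $\widetilde S(\tau)$ is exceptional with probability at most $6e^{-c\Delta^2k/4}+(1-q/2)^k=o(1)$. By Lemma 2, the expected fraction of exceptional sets among $S_0,\dots,S_{N-1}$ is at most

$$\frac{k\tau_1}N+\frac Kq\,o(1)+\frac18\le\frac12$$

for large $k$, uniformly in $M$ and in the permitted $N$.

Now let $S=S(w)$ be non-exceptional. Put $a=(1-q)/R(S)\ge(1-q)/k$ and $u_t=\log\big(M(\rangle_t\mid w)/a\big)$. Then $u\in V$. Keeping only the closing brackets in the total variation distance and using (3),

$$\mathrm{TV}\ge\frac a2\sum_t|e^{u_t}-\mathbf 1_S(t)|\ge\frac{(1-q)\eta}2 .$$

The KL divergence is the sum over tokens of the nonnegative terms $P_*\log(P_*/M)-P_*+M$. Keeping the same tokens and using (2),

$$\mathrm{KL}\ge a\sum_t\big(e^{u_t}-\mathbf 1_S(t)(1+u_t)\big)\ge\frac{(1-q)\,c\,\Delta}{2\log(2e/\Delta)} .$$

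Averaging over positions loses at most a factor of two, which proves Theorem 1. When $q<1/2$, the interval $I$, and hence $c$, depends only on $q$. This proves the lower bound in Theorem 3. ∎

## C Proof of Theorem 2 and the Upper Bound in Theorem 3

### C.1 Encoding a group of types

Let $x_1,\dots,x_m\in\{0,1\}$ indicate which types in a group are open. Set $\sigma_0=0$ and $\sigma_i=x_i(1-\sigma_{i-1})$. Thus $\sigma_i$ is the parity of the length of the run of ones ending at $i$. Following the idea of Gale's evenness condition, define

$$f(z)=\prod_{i=1}^m(i-1-z)^{\sigma_{i-1}(1-x_i)}\,(i-z)^{x_i}.$$

**Lemma 3.** *For $i\in[m]$, we have $f(i)=0$ if $x_i=1$, and $f(i)\ge1$ if $x_i=0$. Also $\deg f\le m$. Suppose further that $q<1/2$ and that the $x_i$ are independent with a common mean $p\le q/(1-q)$. Then, for $g=\lceil(q+\gamma/4)m\rceil$,*

$$\Pr(\deg f>2g)\le e^{-\gamma^2m/8}.$$

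*Proof.* The roots of $f$ are the positions of the ones. The last root of an odd run is doubled whenever a zero follows it. If $x_i=0$, each run to the left of $i$ therefore contributes an even number of negative factors. All other factors are positive, so $f(i)$ is a positive integer.

Index $i$ contributes $x_i+\sigma_{i-1}(1-x_i)=\sigma_{i-1}+\sigma_i\le1$ to the degree. Hence $\deg f\le\min(m,2G)$, where $G=\sum_i\sigma_i$.

The number $G$ counts the ones found by a left-to-right scan that skips one position after each one it finds. For $g<m$, the event $G>g$ thus requires more than $g$ ones among the first $m-g$ inspected positions. Their expected number is at most $p(1-q)m\le qm$, and Hoeffding's inequality gives the bound. For $g\ge m$ the event is empty. ∎

### C.2 Vector representation

Set

$$m=\Big\lceil40\gamma^{-2}\log\frac4{\epsilon q^2}\Big\rceil,\qquad J=\lceil k/m\rceil .$$

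Let $D=2g$ if $q<1/2$, and $D=m$ otherwise. Identify each type with a pair $(j,i)\in[J]\times[m]$, consisting of its group and its slot. Any unused slots come last in the last group and are never open. This cannot increase $G$.

The residual vector has three parts.

- **Token coordinates** are never changed. They hold a constant $1$, a `<bos>` flag, the one-hot group vector $\mathbf e\in\mathbb R^J$, and a signed slot vector $\mathbf o\in\mathbb R^m$. We set $o_i=1$ for an opening bracket in slot $i$, $o_i=-1$ for a closing one, and $o_i=0$ otherwise. On `<bos>`, both vectors are zero.
- **Scratch coordinates** start at zero. They hold $\mathbf y,\mathbf c,\mathbf v,\mathbf x\in\mathbb R^J$ and scalars $u,\kappa$.
- **Data coordinates** hold, for each group, the $D+1$ coefficients of a polynomial $f_j$, a parity $\sigma_j$, and a degree counter $n_j$. They also hold a global count and an emptiness flag. Initially $f_j=1$ and the rest are zero.

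The width is $J(D+8)+m+6$. Since $m\ge40/\gamma$, this is at most $(\delta^*+3\gamma/4)k+O(m)$, and hence at most $(\delta^*+\gamma)k$ for large $k$.

The network runs one round for each slot $i=1,\dots,m$. Each step below takes one block. The unused sublayer is disabled by setting $W_V=0$, or by setting $W_2=0$ while $W_1$ reads the constant.

### C.3 Reading one slot exactly

Consider position $n$ of a valid prefix. Four steps write $x_j=\mathbf 1[(j,i)\in S]$ for all $j$.

1. Use an FFN with preactivations $e_j+o_i-1$ and $e_j-o_i-1$ for each $j$, together with a constant $1$. One of the first $2J$ units is positive only if the token is a bracket in slot $i$. In that case the squared norm in (1) is exactly $4J-1$. So a fixed output matrix writes $y_j=e_jo_i$.
2. Use uniform attention to average $\mathbf y$ and the `<bos>` flag. This writes $c_j=\operatorname{depth}(j,i)/(n+1)$ and $u=1/(n+1)$.
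3. Use an FFN with preactivations $u$ and $u-c_j$. Depths are nonnegative integers, so $[u-c_j]_+=u\,\mathbf 1[(j,i)\notin S]$. After normalization, this writes some $\kappa>0$ and $v_j=\kappa\,\mathbf 1[(j,i)\notin S]$.
4. Use an FFN with preactivations $\kappa-v_j$ and $v_j$. Their norm is $\kappa\sqrt J$, so $\kappa$ cancels and the FFN writes $x_j$ exactly.

The round continues with the two updates in Section C.4. It then repeats steps 4, 3, 2, 1 in that order, with negated output matrices. Each repeated step sees the same inputs as before, so the scratch coordinates return exactly to zero. None of these weights depends on $n$.

### C.4 Updating the polynomials

We first describe the updates as ReLU layers without normalization. For an integer $\ell$ and $|a|\le A$,

$$\mathbf 1[\ell\ge1]\,a=[a+A(2\ell-1)]_+-[A(2\ell-1)]_+ .\tag{9}$$

A residual layer can therefore apply an affine update to bounded data, conditionally on an integer test. Multiplication by a fixed linear polynomial modulo $z^{D+1}$ is linear in the coefficients. Round $i$ makes two updates in every group.

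1. If $\sigma_j-x_j\ge1$, multiply $f_j$ by $i-1-z$ and increment $n_j$.
2. If $x_j\ge1$, multiply $f_j$ by $i-z$, and increment $n_j$ and the global count. In the same layer, and unconditionally, add $[x_j-\sigma_j]_+-[\sigma_j]_+$ to $\sigma_j$.

After the last round, one more layer sets $f_j=0$ whenever $n_j>D$; we say that such a group *overflows*. This layer also sets the emptiness flag to $[1-\text{count}]_+$. Every group that does not overflow now holds the polynomial of Lemma 3. The total number of blocks is $10m+1$.

Each of these layers uses at most $J(D+5)+1$ hidden units, so there is room for one more. To restore normalization, we use a device of Hayakawa and Sato: append a constant preactivation $\Gamma$ and multiply $W_2$ by $\Gamma$. A preactivation vector $\mathbf a$ then yields

$$\frac{\Gamma[\mathbf a]_+}{\sqrt{\Gamma^2+\|\mathbf a\|_2^2}}\longrightarrow[\mathbf a]_+\qquad(\Gamma\to\infty).$$

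These layers read only the exact bits $\mathbf x$, the constant, and the data, and they write only data. The steps of Section C.3 never read the data. The final data therefore depend on the prefix only through $S$. There are finitely many sets $S$, so one bound $A$ suffices in (9), and the convergence is uniform over valid prefixes of all lengths.

### C.5 Generator head

For a constant $H$, use the following logits. Each is affine in the data.

| Token | Logit |
|---|---|
| $\langle_t$ | $\log q$ |
| $\rangle_{(j,i)}$ | $\log(1-q)-Hf_j(i)$ |
| `<eos>` | $\log\big(qk(1-r)/r\big)-H(1-\text{flag})$ |
| `<bos>` | $-H$ |

Let $O(S)$ be the set of types in overflowing groups. Take the exact data and let $H\to\infty$. If $S=\emptyset$, the output tends to $P_*$. Otherwise it tends to the distribution of Definition 1 for the set $S\cup O(S)$. Both the KL divergence and the total variation distance from $P_*$ to this limit are at most

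$$\log\frac{R(S\cup O(S))}{R(S)}\le\frac{|O(S)|}{qk}.$$

Choose $H$, and then $\Gamma$, so large that both errors are at most $|O(S)|/(qk)+\epsilon/2$ on every valid prefix.

If $q\ge1/2$, no group overflows and we are done. If $q<1/2$, apply Lemma 2 with $\chi(S)=|O(S)|/k$. Lemma 3 gives $\mathbb E\chi(\widetilde S(\tau))\le\omega$ for every $\tau$, where $\omega=e^{-\gamma^2m/8}$. Take $K=\omega^{-1/2}$. For every $N$, both average errors are then at most

$$\frac{K\omega+e^{-K}}{q^2}+\frac\epsilon2\le\frac{2\sqrt\omega}{q^2}+\frac\epsilon2\le\epsilon .$$

This proves Theorem 2. ∎

### C.6 Below the threshold

Let $q<1/2$, and use the construction with $\gamma=\epsilon=\Delta$. Keep the polynomial coordinates, and their hidden units, only for the first $\lfloor(1-\Delta/q)J\rfloor$ groups. Give the closing brackets of the other groups the logit $\log(1-q)-H\cdot\text{flag}$.

For large $k$, the width is at most

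$$\Big(1-\frac\Delta q\Big)\Big(2q+\frac\Delta2\Big)k+\frac{10k}m+O(m)\le\Big(2q-\frac{5\Delta}4\Big)k+O(m)\le(2q-\Delta)k .$$

The analysis of Section C.5 applies with at most $\Delta k/q+m$ further types in $O(S)$. Hence, for every $N$,

$$\mathrm{KL}_N\le\Delta+\frac\Delta{q^2}+\frac m{qk}\le\frac{2\Delta}{q^2}$$

once $k$ is large. This completes the proof of Theorem 3. ∎

## D Proof of Proposition 1

**Lower bound.** For each $S\subseteq[k]$, take a prefix that opens each type in $S$ once. Choose a head whose error is small enough on these $2^k$ prefixes. Then

$$\ell_t=\operatorname{logit}(\rangle_t)-\operatorname{logit}(\langle_1)-\log\frac{1-q}{2q}$$

is positive for $t\in S$ and negative for $t\notin S$. So $k$ affine functions on $\mathbb R^d$ take all $2^k$ strict sign patterns.

If $d<k$, some nontrivial combination $\sum_ta_t\ell_t$ is constant. A pattern that agrees with the signs of the nonzero $a_t$ makes this constant positive, and the opposite pattern makes it negative. Therefore $d\ge k$.

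**Upper bound.** Take $m=\lceil8/\gamma\rceil$ and use Section C.3 without the data coordinates or their updates. In each round, let step 4 write to $J$ fresh coordinates, and undo only steps 3, 2, 1. After $7m$ blocks, the residual vector contains $\mathbf 1_S$ exactly, at every length. The width is $(1+4/m)k+O(m)\le(1+\gamma)k$ for large $k$.

Use the head of Section C.5, replacing $f_j(i)$ by $1-\mathbf 1_S(j,i)$ and $1-\text{flag}$ by $|S|$. As $H\to\infty$, the output converges to $P_*$ uniformly over all valid prefixes, while the backbone stays fixed. ∎
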